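# Learning an Environment through an Internal Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in unsupervised learning is to recover a population of probability distributions when each member supplies only a few examples. In this paper the distributions live on a vocabulary of $d$ words and lie in an unknown $k$-dimensional affine space. The learner sees $m$ words from each of $n$ of them and must estimate the population to transportation distance $\varepsilon$. Nothing else is assumed. The general algorithm of Li, Rabani, Schulman and Swamy takes $m=\tilde O(k^{11}/\varepsilon^{10})$ and $n$ cubic in $d$, while the accompanying lower bound on $m$ is of order $k+1/\varepsilon$.

It is proved that the least possible $m$ is $\Theta(k/\varepsilon)$. Above this threshold, with $k\ge3$ and $\rho=k/(m\varepsilon^2)$, the number of distributions that must be sampled is
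$$n\approx \varepsilon^{-k}e^{k\rho}+d(\rho+\rho^2).$$
The upper and lower bounds agree up to an absolute constant factor in $\varepsilon$, with necessity of the term $d\rho^2$ proved for $\varepsilon=O(k^{-1/2})$. The learner resembles Baxter's: it first learns an internal representation, whose cost is shared among all the distributions.

## 1 Introduction

Baxter [1] models a family of related learning tasks by an *environment*, which is a probability measure on distributions. If the tasks share an internal representation, then every task contributes to learning it. The number of examples needed per task accordingly has the form $m=O(a+b/n)$. Here $n$ is the number of tasks, $b$ is the cost of the representation, and $a$ is the cost of one task once the representation is known.

In that work the environment is a means of finding a good hypothesis space. The problem considered here is to learn *the environment itself*. To see where this arises, consider a collection of short documents. Each has its own distribution over words, formed by blending a few topics. No single document reveals its distribution, but the whole collection should reveal which distributions occur and how often. The question is how long the documents must be, and how many are needed.

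Rabani, Schulman and Swamy [13] studied environments with finitely many atoms. Li, Rabani, Schulman and Swamy [11] gave the first algorithm for arbitrary environments of dimension $k$. For accuracy $\varepsilon$ it uses $O(k^4d^3\log d/\varepsilon^6)$ documents of one or two words, and $(k/\varepsilon)^{O(k)}$ documents of length $\tilde O(k^{11}/\varepsilon^{10})$. The lower bounds in these papers are of order $k$ and $1/\varepsilon$ for the length, and linear in $d$ and exponential in $k$ for the number of documents. To my knowledge this gap has remained open.

Sharper results are known in special cases. For a two-word vocabulary the error is of order $1/m$ when $n$ is very large [11, 14], and of order $1/\sqrt{m\log n}$ over a wide range of smaller $n$ [17]. Jain and Orlitsky [8] estimate low-rank probability matrices in $\ell_1$ with nearly optimal sample size. This addresses documents long enough to be estimated individually, which takes order $k/\varepsilon^2$ words each. Doss, Wu, Yang and Zhou [6] combine subspace estimation with moment matching for finite Gaussian mixtures, and find a term $(d/n)^{1/4}$ that has a counterpart below.

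The rest of this paper closes the gap. The problem is formalised in section 2, and matching upper and lower bounds are stated in section 3. The learner is described in section 4, and the proofs are in appendix A. All results concern sample size. Unlike [11], no claim is made about running time.

## 2 Mathematical framework

Let $Z=\{1,\dots,d\}$. A *task* is a probability vector $P\in\mathbb R^Z$, and an *environment* is a probability measure $Q$ on tasks. The environment has *dimension at most $k$* if it is supported on an affine space of dimension $k$, where $1\le k<d$. Every topic model with $k+1$ topics has this property.

An *$(n,m)$-sample* is generated by drawing $P_1,\dots,P_n$ independently from $Q$, and then drawing $m$ independent words from each $P_i$. These words form row $i$ of the sample. A learner knows $k$ and the target accuracy. It maps the sample to an environment $\hat Q$, possibly using randomness.

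Write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. For $v\in\mathbb R^Z$ and a scalar- or vector-valued function $h$ on $Z$, put $v(h)=\sum_zv_zh(z)$. The loss is the *transportation distance*
$$W(\mu,\mu')=\sup_G\int G\,d(\mu-\mu'),$$
where $G$ ranges over functions on $\mathbb R^Z$ that are 1-Lipschitz for $\|\cdot\|$. For probability measures this is the least expected $\ell_1$ distance under a coupling. The same formula is used for signed measures of total mass one.

The notation $\operatorname{av}_i$ means the average over $1\le i\le n$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$\rho=\frac{k}{m\varepsilon^2}.$$
Thus $\rho$ is the factor by which a row falls short of the length needed to estimate its own task.

## 3 Conditions for good estimation

### 3.1 Estimating a population of $n$ tasks

The first theorem treats the tasks as fixed. The target is their empirical measure $Q_n=\operatorname{av}_i\delta_{P_i}$.

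**Theorem 1.** *Let $0<\varepsilon<1$, and suppose*
$$m\ge \frac{Ck}{\varepsilon},\qquad n\ge\Big(\frac C\varepsilon\Big)^ke^{Ck\rho}+Cd(\rho+\rho^2).\tag{1}$$
*There is a learner such that $\mathbb E\,W(\hat Q,Q_n)\le\varepsilon$ for all tasks $P_1,\dots,P_n$ lying in a $k$-dimensional affine space.*

**Proof.** See appendix A. ∎

The vocabulary size does not enter the condition on $m$, and it does not multiply the exponential term. It is paid for once, when the representation is learnt.

### 3.2 Estimating the environment

**Theorem 2.** *Let $k\ge3$. Under conditions (1), with a suitable absolute constant, there is a learner such that $\mathbb E\,W(\hat Q,Q)\le\varepsilon$ for every environment $Q$ of dimension at most $k$.*

**Proof.** See appendix A. ∎

The next theorem shows that each term in (1) is needed.

**Theorem 3.** *Let $d\ge2k$ and $\varepsilon\le c$. Suppose some learner has $\mathbb E\,W(\hat Q,Q)\le\varepsilon$ for every environment of dimension at most $k$. Then*
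$$m\ge\frac{ck}{\varepsilon},\qquad n\ge\Big(\frac c\varepsilon\Big)^ke^{ck\rho},\qquad n\ge cd\rho.$$
*If $\varepsilon\le c/\sqrt k$, then also $n\ge cd\rho^2$.*

**Proof.** See appendix A. ∎

So the shortest usable documents have length $\Theta(k/\varepsilon)$. This includes $k=1,2$, since $Q_n$ converges to $Q$ uniformly over environments. I do not know whether the term $d\rho^2$ is necessary when $\varepsilon\gg k^{-1/2}$.

For comparison with [1], set $a=k/\varepsilon^2$ and $b=dk/\varepsilon^2$. Suppose $k\ge3$, $d\ge2k$, $\varepsilon\le c/\sqrt k$ and $n\ge(C/\varepsilon)^k$. Solving the bounds for $m$ gives
$$m=\Theta\left(\varepsilon a+\frac{ka}{\ln(n\varepsilon^k)}+\sqrt{\frac{ab}{n}}+\frac bn\right).$$
This is always $O(a+b/n)$. As $n$ grows it continues to fall, down to $\varepsilon a$.

Solving for $\varepsilon$ instead gives the whole learning surface. For fixed $k\ge3$ and $d\ge2k$, the minimax error is, up to factors depending only on $k$, the smaller of $1$ and
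$$n^{-1/k}+\frac1m+\frac1{\sqrt m}\left[\frac1{\sqrt{\ln(2+nm^{-k/2})}}+\Big(\frac dn\Big)^{1/4}+\Big(\frac dn\Big)^{1/2}\right].$$

## 4 Environment learning via the Fourier transform

Put
$$K=k+1,\qquad s=\lfloor m/5\rfloor,\qquad B=K/\varepsilon,\qquad R=(1+\rho)\varepsilon.$$
Cut five disjoint blocks of $s$ words from each row.

**The representation.** Let $X$ and $Y$ be the $d\times n$ matrices whose $i$th columns are $n^{-1/2}$ times the empirical distributions of the first and second blocks of row $i$. A *fit of level $\gamma$* is an identity
$$XY^T=(A+E)(A+F)^T+H$$
in which $A,E,F$ are $d\times n$ matrices, $\operatorname{rank}A\le K$, and
$$|E^Th|^2,\quad |F^Th|^2,\quad |h^THh'|\ \le\ \gamma\qquad\text{for all }h,h'\in\{\pm1\}^Z.$$
The learner chooses a fit whose level is within $1/(ns)$ of the infimum. It takes a $K$-dimensional subspace $V\subseteq\mathbb R^Z$ containing the columns of $A$.

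By Lewis's theorem [10], there are weights $c_z\ge0$ and unit vectors $u_z\in\mathbb R^K$ such that
$$\sum_zc_zu_zu_z^T=I,\qquad V=\Lambda\mathbb R^K,\quad\text{where }(\Lambda x)_z=c_z\langle x,u_z\rangle.\tag{2}$$
The map $u\colon z\mapsto u_z$ is the internal representation. From (2),
$$\sum_zc_z=K,\qquad(\Lambda x)(u)=x,\qquad\|\Lambda x\|\le\sqrt K\,|x|.$$

**The window.** For $g\in\mathbb R^K$ write $t_z=\langle g,u_z\rangle$, and define
$$\xi(g)=\sum_zc_z\arctan(t_z)\,u_z,\qquad J=\frac{\partial\xi}{\partial g}=\sum_z\frac{c_zu_zu_z^T}{1+t_z^2}.$$
The matrix $J$ is positive definite, so $g\mapsto\xi$ is a diffeomorphism onto a bounded open set $D$. From now on $g,t_z,J$ are regarded as functions of $\xi\in D$. Put
$$h_\xi(z)=\arctan t_z,\qquad\Phi(\xi)=\tfrac12\sum_zc_z\ln(1+t_z^2).$$
Let $w$ be the probability density proportional to $e^{-6\Phi}$ on $D$, and zero elsewhere.

The test functions $h_\xi$ are bounded independently of the dimension, and on $V$ they act linearly in $\xi$:
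$$|h_\xi(z)|<2,\qquad(\Lambda x)(h_\xi)=\langle x,\xi\rangle.\tag{3}$$

Let $\mathcal F$ be the unitary Fourier transform with kernel $(2\pi)^{-K/2}e^{-\mathrm i\langle x,\xi\rangle}$, and put
$$\Psi_i(\xi)=\sqrt{w(\xi)}\,e^{\mathrm iBP_i(h_\xi)}.$$
Then $|\mathcal F\Psi_i|^2$ is a probability density. It will be shown that if $x$ is drawn from it, then $\Lambda x/B$ is on average within $O(\varepsilon)$ of $P_i$.

**The estimate.** The learner does not know $\Psi_i$. Given a block $z_1,\dots,z_s$, it draws a Poisson variable $N$ of mean $\lambda=s/10$ and forms
$$\hat\Psi(\xi)=\sqrt{w(\xi)}\prod_{j=1}^N\Big(1+\frac{\mathrm iBh_\xi(z_j)}{\lambda}\Big)\quad\text{if }N\le s,\tag{4}$$
with $\hat\Psi=0$ otherwise. The fourth and fifth blocks of row $i$ give independent copies $\hat\Psi_i,\hat\Psi_i'$.

Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\{v\in V:\|v\|=1\}$, and let $\pi\colon V\to\mathcal N$ be a nearest-point map, both in the $\ell_1$ norm. Let $\hat\kappa_i$ be the image under $x\mapsto\pi(\Lambda x/B)$ of the signed measure
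$$\operatorname{Re}\big(\mathcal F\hat\Psi_i(x)\,\overline{\mathcal F\hat\Psi_i'(x)}\big)\,dx.$$

The third block supplies a rough estimate $y_i=\pi(\Lambda\bar u_i)$, where $\bar u_i$ is the mean of $u_z$ over that block. The learner corrects the rough estimates locally:
$$\hat\mu=\operatorname{av}_i\Big[\delta_{y_i}+\sum_{v\in\mathcal N,\ \|v-y_i\|\le R}\hat\kappa_i(v)\,(\delta_v-\delta_{y_i})\Big].\tag{5}$$
It outputs an environment $\hat Q$ that minimises $W(\hat Q,\hat\mu)$ to within $\varepsilon$.

Several ingredients are borrowed. Learning a subspace from word pairs and then approximating Lipschitz functions is the plan of [11], which uses Yudin's windowed kernels [18]. Reading a vector from the Fourier transform of a phase comes from quantum gradient and mean estimation [9, 5]. The product in (4) is the Poisson estimator used in [3]. The law of $g$ under $w$ is, up to scaling, a moment measure in the sense of [4]. The particular window above, together with the factorisation in Lemma 4, is what makes the constants independent of the dimension.

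## A Proofs of theorems 1, 2 and 3

Until section A.2 the tasks $P_1,\dots,P_n$ are fixed. The first lemma shares the cost of the representation among them.

**Lemma 4.** *There are decompositions $P_i=\Lambda x_i+r_i$, a probability vector $\nu$ and a number $\gamma$, all determined by the tasks and the first two blocks of the rows, such that*
$$\operatorname{av}_ir_i(h)^2\le\gamma\,\nu(h^2)\quad\text{for all }h\in\mathbb R^Z,\qquad\operatorname{av}_i\|r_i\|^2\le K\gamma,\tag{6}$$
*and*
$$\mathbb E\gamma\le\frac Cs\Big(\sqrt{\frac dn}+\frac dn\Big).$$

**Proof.** Let $A_0$ have columns $n^{-1/2}P_i$, and write $X=A_0+E_0$ and $Y=A_0+F_0$. Let $\Pi$ be the orthogonal projection onto the row space of $A_0$, which has dimension at most $K$. Then
$$XY^T=(A_0+E_0\Pi)(A_0+F_0\Pi)^T+E_0(I-\Pi)F_0^T$$
is a fit. Denote its least level by $\gamma_0$.

Put $\sigma^2=1/(ns)$. For a sign vector $h$, Hoeffding's lemma gives $\mathbb E e^{\langle y,E_0^Th\rangle}\le e^{\sigma^2|y|^2/2}$, and likewise for $F_0$. Averaging over Gaussian $y$ shows that, for any orthogonal projection $\Pi'$ of rank $j$ and any $0<\alpha<\sigma^{-2}$,
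$$\mathbb E e^{\alpha|\Pi'E_0^Th|^2/2}\le(1-\alpha\sigma^2)^{-j/2}.$$
Take $\alpha=1/(2\sigma^2)$, sum over $h$ and apply Jensen's inequality. This gives $\mathbb E\max_h|\Pi E_0^Th|^2\le C\sigma^2d$, and the same holds for $F_0$.

Since $E_0$ and $F_0$ are independent,
$$\mathbb E\exp\big(\alpha h^TE_0(I-\Pi)F_0^Th'\big)\le\mathbb E\exp\big(\alpha^2\sigma^2|F_0^Th'|^2/2\big)\le(1-\alpha^2\sigma^4)^{-n/2}.$$
Taking $\alpha\sigma^2=\min(1/2,\sqrt{d/n})$ bounds the expected maximum over the $4^d$ pairs $h,h'$ by $C\sigma^2(\sqrt{nd}+d)$. Hence both this fit and the learner's have level at most $\gamma_1=\gamma_0+\sigma^2$, and $\mathbb E\gamma_1$ satisfies the stated bound.

Grothendieck's theorem in factorisation form [12] says the following. If $|h^TMh'|\le\gamma_1$ for all sign vectors, then there are probability vectors $\nu_1,\nu_2$ with
$$|h^TMh'|\le2\gamma_1\sqrt{\nu_1(h^2)\,\nu_2(h'^2)}\quad\text{for all real }h,h'.$$
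Apply this to $EE^T$, $FF^T$ and $H$ in each of the two fits. Let $\nu$ be the average of the resulting vectors and the uniform one. Then $\nu$ is strictly positive, and all six quadratic forms are bounded in absolute value by $\beta^2=C\gamma_1\nu(h^2)$.

Suppose $h$ annihilates $V$. The learner's fit gives $h^TXY^Th\le2\beta^2$. The other fit gives
$$h^TXY^Th\ge|A_0^Th|^2-2\beta|A_0^Th|-2\beta^2.$$
So $|A_0^Th|\le4\beta$. That is, $\operatorname{av}_iP_i(h)^2\le\gamma\nu(h^2)$ with $\gamma=C\gamma_1$.

Let $T$ be the $L^2(\nu)$-orthogonal projection onto the annihilator of $V$, and define $r_i$ by $r_i(h)=P_i(Th)$. Then $P_i-r_i\in V$, and the first inequality in (6) follows because $T$ is a contraction.

Finally, $\operatorname{av}_i\|r_i\|^2\le\operatorname{av}_i\sum_zr_{iz}^2/\nu_z$. The right side is the trace on $L^2(\nu)$ of the form $\operatorname{av}_ir_i(h)^2$. This form has rank at most $K$ and norm at most $\gamma$. ∎

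Write $\mathbb E_w$ for expectation over $\xi\sim w$, and $[f]_p=(\mathbb E_w|f|^p)^{1/p}$.

**Lemma 5.** *One has $\nabla\Phi=g$. For every unit vector $e\in\mathbb R^K$,*
$$\mathbb E_w\langle g,e\rangle^4\le1,\qquad\mathbb E_w\,e^TJ^{-1}e\le2.$$

**Proof.** The gradient of $\Phi$ with respect to $g$ is $Jg$, so its gradient with respect to $\xi$ is $g$.

Put $y=J^{-1}e$. Applying Cauchy–Schwarz to $\langle e,y\rangle=\sum_zc_z\langle e,u_z\rangle\langle y,u_z\rangle$, and using $y^TJy=\langle e,y\rangle$, gives
$$e^TJ^{-1}e\le\sum_zc_z\langle e,u_z\rangle^2(1+t_z^2)\le1+|g|^2.\tag{7}$$
By concavity, $\ln(1+\alpha|g|^2)\ge\alpha\ln(1+|g|^2)$ for $0\le\alpha\le1$. Together with (2), this gives
$$\exp(-\Phi)\le(1+|g|^2)^{-1/2}.\tag{8}$$

As $\xi$ approaches the boundary of $D$, $|g|\to\infty$. By (7) and (8), the function $\langle g,e\rangle^3w$ tends to zero there and has bounded gradient in $D$. Its extension by zero is therefore Lipschitz, and its derivative along $e$ integrates to zero.

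Let $M=\max_e\mathbb E_w\langle g,e\rangle^4$, which is finite by (8). The weights $c_z\langle e,u_z\rangle^2$ in (7) sum to one, so
$$6\,\mathbb E_w\langle g,e\rangle^4=3\,\mathbb E_w\big[\langle g,e\rangle^2\,e^TJ^{-1}e\big]\le3(\sqrt M+M).$$
Maximising over $e$ gives $M\le1$. The second bound now follows from (7). ∎

**Lemma 6.** *Fix the first two blocks, and let $\zeta_i$ have density $|\mathcal F\Psi_i|^2$. Then*
$$\operatorname{av}_i\mathbb E\,\|\Lambda\zeta_i/B-P_i\|\le C\big(K/B+\sqrt{K\gamma}\big).$$

**Proof.** Put $\theta(\xi)=Br_i(h_\xi)$ and $\psi=\sqrt w\,e^{\mathrm i\theta}$. By (3), $\zeta=\zeta_i-Bx_i$ has density $|\mathcal F\psi|^2$. Also
$$\nabla\theta=BJ^{-1}b_i,\qquad b_i=\sum_z\frac{r_{iz}u_z}{1+t_z^2}.$$

Let $f=w^{3/4}e^{\mathrm i\theta}$, extended by zero. It is Lipschitz by (7) and (8). The map $y\mapsto|y|^{-1/3}y$ on $\mathbb C$ is Hölder continuous with exponent $2/3$, and it takes $f$ to $\psi$. Fix $z$, and let $S_z$ be the Lebesgue $L^{4/3}$ norm of the derivative of $f$ along $u_z$. By Plancherel's theorem, for $\tau>0$,
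$$2\,\mathbb E\big(1-\cos\tau\langle\zeta,u_z\rangle\big)=\int|\psi(\xi+\tau u_z)-\psi(\xi)|^2d\xi\le C\int|f(\xi+\tau u_z)-f(\xi)|^{4/3}d\xi\le C(\tau S_z)^{4/3}.$$
The left side is also at most $4$. Since $|y|$ is a constant multiple of $\int_0^\infty(1-\cos\tau y)\tau^{-2}d\tau$, it follows that
$$\mathbb E|\langle\zeta,u_z\rangle|\le CS_z.$$

Lemma 5 gives $[t_z]_{4/3}\le1$ and $[\sqrt{1+t_z^2}\,]_4\le\sqrt2$. By Hölder's inequality,
$$S_z\le\tfrac92[t_z]_{4/3}+B\big[\langle J^{-1}b_i,u_z\rangle\big]_{4/3}\le\tfrac92+\sqrt2\,B\left[\frac{\langle J^{-1}b_i,u_z\rangle}{\sqrt{1+t_z^2}}\right]_2.$$
Multiply by $c_z/B$ and sum over $z$. Cauchy–Schwarz and the definition of $J$ give
$$\mathbb E\|\Lambda\zeta/B\|\le CK/B+C\sqrt{K\,\mathbb E_w\,b_i^TJ^{-1}b_i}.$$

For fixed $\xi$, apply (6) to each coordinate of the function $z\mapsto J^{-1/2}u_z/(1+t_z^2)$ and add the results:
$$\operatorname{av}_ib_i^TJ^{-1}b_i\le\gamma\sum_z\nu_z\,u_z^TJ^{-1}u_z.$$
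By Lemma 5 the expectation of the right side is at most $2\gamma$. Since $\Lambda\zeta_i/B-P_i=\Lambda\zeta/B-r_i$, the second inequality in (6) completes the proof. ∎

### A.1 Proof of theorem 1

It is enough to obtain error $C\varepsilon$ and then rescale $\varepsilon$. By (1) and Lemma 4,
$$s\ge9B,\qquad K\,\mathbb E\gamma\le C\varepsilon^2.$$

*Approximation.* For $v\in V$ and any task $P$, the distance from $v$ to the unit sphere of $V$ is at most $\|v-P\|$. Hence $\|\pi(v)-P\|\le2\|v-P\|+\varepsilon$.

Let $\kappa_i$ be the law of $U_i=\pi(\Lambda\zeta_i/B)$ given the first two blocks, with $\zeta_i$ drawn independently of the other blocks. Lemma 6 gives
$$\operatorname{av}_i\mathbb E\|U_i-P_i\|\le C\varepsilon.$$
For the rough estimates, $\mathbb E|\bar u_i-P_i(u)|^2\le1/s$ and $P_i(u)=x_i+r_i(u)$. Also $\operatorname{av}_i|r_i(u)|^2\le\gamma$ by (6). Therefore
$$\operatorname{av}_i\mathbb E\|y_i-P_i\|^2\le C(\varepsilon^2+K/s+K\mathbb E\gamma)\le C(1+\rho)\varepsilon^2.$$

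Let $\mu$ be (5) with $\kappa_i$ in place of $\hat\kappa_i$. It is the average of the conditional laws of the points $U_i'$, where $U_i'=U_i$ if $\|U_i-y_i\|\le R$ and $U_i'=y_i$ otherwise. In the second case, either $\|y_i-P_i\|>R/2$ or $y_i$ is closer to $P_i$ than $U_i$ is. So in every case
$$\|U_i'-P_i\|\le\|U_i-P_i\|+2\|y_i-P_i\|^2/R.$$
Consequently $\mathbb E\,W(\mu,Q_n)\le C\varepsilon$.

*Bias.* Condition on the first three blocks. With an unlimited supply of words, the product in (4) would have mean $e^{\mathrm iBP_i(h_\xi)}$ and second absolute moment at most $e^{4B^2/\lambda}$. Also $\Pr(N>s)\le(e/10)^s\le e^{-s}$. By Cauchy–Schwarz, truncation changes the mean by at most
$$e^{-s/2+20B^2/s}\le e^{-s/4}\le\varepsilon.$$
Thus $\mathbb E\hat\Psi_i$ is within $\varepsilon$ of $\Psi_i$ in $L^2$.

By independence, $\mathbb E\hat\kappa_i$ is the image of $|\mathcal F\,\mathbb E\hat\Psi_i|^2dx$. Plancherel's theorem then gives $\sum_v|\mathbb E\hat\kappa_i(v)-\kappa_i(v)|\le3\varepsilon$. Since $\mathcal N$ has diameter at most $2$, it follows that $W(\mathbb E\hat\mu,\mu)\le6\varepsilon$.

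*Variance.* The product in (4) has modulus at most $(1+4B^2/\lambda^2)^{s/2}\le e^{200B^2/s}$. Hence
$$\sum_v|\hat\kappa_i(v)|\le e^{400B^2/s}\le e^{Ck\rho}.$$
Comparing volumes in a spherical shell gives $|\mathcal N|\le2K(3/\varepsilon)^k$. A ball of radius $R$ contains at most $(3+2\rho)^K$ points of $\mathcal N$. So the number $L$ of ordered pairs $v,y\in\mathcal N$ with $\|v-y\|\le R$ is at most $(C/\varepsilon)^ke^{Ck\rho}$.

Now $\hat\mu-\mathbb E\hat\mu=\sum\Delta(v,y)(\delta_v-\delta_y)$, where the sum is over these pairs and
$$\Delta(v,y)=\frac1n\sum_{i:\,y_i=y}\big(\hat\kappa_i(v)-\mathbb E\hat\kappa_i(v)\big).$$
The $\hat\kappa_i$ are conditionally independent, so $\sum\mathbb E\Delta(v,y)^2\le e^{Ck\rho}/n$. By Cauchy–Schwarz and (1),
$$\mathbb E\,W(\hat\mu,\mathbb E\hat\mu)\le R\sqrt{Le^{Ck\rho}/n}\le\varepsilon.$$

The three bounds give $\mathbb E\,W(\hat\mu,Q_n)\le C\varepsilon$. Since $Q_n$ is itself an environment, $W(\hat Q,Q_n)\le2W(\hat\mu,Q_n)+\varepsilon$. ∎

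### A.2 Proof of theorem 2

Apply Theorem 1 conditionally on the tasks. For $t\le2$, the support of $Q$ can be covered by $(6/t)^k$ balls of radius $t$. Dudley's chaining bound for empirical measures [7, 2] therefore gives
$$\mathbb E\,W(Q_n,Q)\le C\Big(\varepsilon+n^{-1/2}\int_\varepsilon^2(6/t)^{k/2}dt\Big).$$
For $k\ge3$ the integral is at most $2\varepsilon(6/\varepsilon)^{k/2}$, so the right side is at most $C\varepsilon$ by (1). Rescaling $\varepsilon$ finishes the proof. ∎

### A.3 Proof of theorem 3

The argument uses the standard methods of moment matching, Assouad and Fano (see [15, 17]).

*The first two bounds.* For $\theta\in[-\frac12,\frac12]^k$, let $P_\theta$ assign probabilities $(1\pm\theta_l)/(2k)$, $1\le l\le k$, to $2k$ words. Then $\|P_\theta-P_{\theta'}\|=\|\theta-\theta'\|/k$. By volume, the cube contains at least $(16e\varepsilon)^{-k}$ points that are $8\varepsilon$-separated in this metric.

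Fix an integer $j\ge0$, and put
$$q=jk,\qquad\ell=\left\lfloor\frac1{64e^2(1+j)\varepsilon}\right\rfloor,\qquad M=\binom{q+k}{k}\le\big(e(1+j)\big)^k.$$
Suppose $\ell\ge1$. Cut the cube into $\ell^k$ equal subcubes. Within each, divide the separated points into groups of size $M+1$, discarding any remainder. The number $G$ of groups is at least $\frac12(4\ell)^k-\ell^k\ge\ell^k$.

Polynomials of degree at most $q$ form a space of dimension $M$. So each group carries two disjointly supported probability measures $\mu^+,\mu^-$ that agree on all these polynomials. Let $\tau$ be the largest total variation distance, over the groups, between the two resulting laws of a row.

Choose one of the two measures in each group and average over the groups. This gives $2^G$ environments. Two of them that differ in $r$ choices are at transportation distance at least $8\varepsilon r/G$. If $r=1$, their $(n,m)$-samples are at total variation distance at most $n\tau/G$. Assouad's lemma bounds the worst-case error below by $2\varepsilon(1-n\tau/G)$. Hence
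$$n\tau\ge\ell^k/2.\tag{9}$$

The probability of any row is a polynomial of degree at most $m$ in $\theta$. For $j=\lceil m/k\rceil$ this makes $\tau=0$, contradicting (9). So $\ell=0$ for that $j$, which means $64e^2(2+m/k)\varepsilon>1$. For $\varepsilon\le c$ this gives $m\ge ck/\varepsilon$.

Next take $j=\lfloor c_1\rho\rfloor$, with $c_1$ a small absolute constant. The bound just proved gives $\rho\varepsilon\le C$, so $\ell\ge1$ and $\ell\ge c/((1+j)\varepsilon)$. For $\theta,\theta'$ in a subcube with centre $\theta^0$, put
$$\Gamma(\theta,\theta')=\frac1k\sum_l\frac{(\theta_l-\theta_l^0)(\theta_l'-\theta_l^0)}{1-(\theta_l^0)^2},\qquad\text{so that }|\Gamma|\le\frac1{3\ell^2}.$$
The squared distance in $L^2(P_{\theta^0}^m)$ between the two row densities is
$$\iint(1+\Gamma)^m\,d(\mu^+-\mu^-)\,d(\mu^+-\mu^-)\le4\sum_{r>q}\binom mr(3\ell^2)^{-r}\le4\sum_{r>q}\Big(\frac{m}{r\ell^2}\Big)^r.$$

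If $j\ge1$, then $2m/\ell^2\le Cj^2k/\rho\le q$ for small $c_1$, and therefore $\tau\le2^{-q/2}$. The same bound is trivial if $j=0$. Now (9) gives
$$n\ge\frac12\Big(\frac{c\,2^{j/2}}{(1+j)\varepsilon}\Big)^k\ge\Big(\frac c\varepsilon\Big)^ke^{ck\rho}.$$

*The last two bounds.* If $d\le C_0k$, for any fixed constant $C_0$, they follow from the bound just proved. So assume $d>C_0k$ with $C_0$ large. Put $d'=\lfloor d/2\rfloor$ and $\eta=120\varepsilon$.

Let $A$ be a uniformly random $d'\times k$ sign matrix. Let $\theta$ be uniform on one of the sets
$$\text{(i) }\{\pm\eta e_1,\dots,\pm\eta e_k\},\qquad\text{(ii) }\{\pm\eta/\sqrt k\}^k,$$
where the second is used only when $\eta\sqrt k\le1$. Let $Q_A$ be the law of the task with probabilities $(1\pm(A\theta)_z)/(2d')$, $1\le z\le d'$.

Fix a sign matrix $A'$, with column space $U$. Then
$$W(Q_A,Q_{A'})\ge F(A):=\frac1{d'}\mathbb E_\theta\operatorname{dist}(A\theta,U),$$
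with distances in $\ell_1$. By Sauer's lemma, $U$ realises at most $(ed'/k)^k$ sign patterns, counting zero as positive. By Hoeffding's inequality, with probability at least $1/2$ a uniform sign vector differs from all of them in at least $d'/4$ places. Its expected distance from $U$ is thus at least $d'/8$.

For fixed $\theta$, the coordinates of $A\theta$ are independent, identically distributed and symmetric, with mean absolute value at least $\eta/\sqrt3$. Conditioning on their signs and applying Jensen's inequality gives
$$\mathbb EF\ge\frac{\eta}{8\sqrt3}\ge8\varepsilon.$$

The function $F$ is convex. Since $\mathbb E\theta\theta^T=\eta^2I/k$, it is Lipschitz with constant $\eta/\sqrt{kd'}$ in the Frobenius norm. Talagrand's inequality says that a convex $L$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-ct^2/L^2}$ (see [16]). Hence $\Pr(F\le4\varepsilon)\le Ce^{-ckd}$.

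By the triangle inequality, any fixed environment is therefore within $2\varepsilon$ of $Q_A$ with probability at most $Ce^{-ckd}$. The learner's output is that close with probability at least $1/2$. Fano's inequality shows that the mutual information $\mathcal I$ between $A$ and the sample satisfies
$$\mathcal I\ge ckd.$$

On the other hand, $\mathcal I$ is at most $n$ times the expected Kullback–Leibler divergence of the law of a row, given $A$, from the uniform law on rows over these $2d'$ words.

In case (i), convexity bounds this expected divergence by $m\,\mathbb E|A\theta|^2/d'=m\eta^2$. So $n\ge cd\rho$.

In case (ii), put $\Sigma=A^TA/d'$. The divergence is at most $\ln(1+\chi^2)$, which equals
$$\ln\mathbb E_{\theta,\theta'}(1+\theta^T\Sigma\theta')^m\le\ln\mathbb E_{\theta,\theta'}e^{m\theta^T\Sigma\theta'}\le\frac{m^2\eta^4}{2k}\|\Sigma\|_{\rm op}^2.$$
For $d'\ge k$ one has $\mathbb E\|\Sigma\|_{\rm op}^2\le C$ [16]. So $n\ge cdk^2/(m^2\eta^4)$, which gives $n\ge cd\rho^2$. ∎

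## B Measurability

There are finitely many samples, and only the outcomes $0,\dots,s$ and "greater than $s$" of each Poisson variable matter. All the learner's choices are therefore functions on a finite set. Ties in $\pi$ are broken by a fixed ordering of $\mathcal N$, which makes $\pi$ Borel. No permissibility assumption of the kind used in [1] is needed.
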